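# The best achievable efficiency of the interacting particle system method with memorization on highly reliable piecewise deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IPS+M method of Chraibi, Dutfoy, Galtier and Garnier adapts the interacting particle system method (IPS) to piecewise deterministic Markov processes (PDMPs) with low jump rates. We ask how efficient it can be when its potential functions, its number of steps $n$ and its number of particles $N$ are all tuned perfectly.

We prove that one explicit family of potentials, which does not involve the failure region, minimizes the second moment of the estimator up to a constant, for all rates and all $N$, and among all selection rules. For systems driven by spontaneous failures and repairs, we compute this minimum uniformly in $n$ and show that the best order of cost is reached with a single particle. If the system failure requires $r\ge2$ component failures of rate $\varepsilon$ and repairs have rate $\mu\in[\varepsilon,1]$, the optimal cost is of order $\varepsilon^{-2}$ for the IPS and $\varepsilon^{-1+1/r}+\mu^{1/(r-1)}\varepsilon^{-1}$ for the IPS+M. We also show that, with too few particles, the estimators concentrate on an explicit fraction of the failure probability.

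## 1. Introduction

The safety of an industrial installation usually rests on redundancy, so that its failure requires a few unlikely incidents. When the installation is modeled by a PDMP, the failure probability $p$ has to be estimated by simulation, and the naive Monte Carlo method (MC) is too expensive.

The IPS method [3] cuts the observation period into $n$ windows. It propagates $N$ trajectories one window at a time and selects among them according to potential functions. Chraibi, Dutfoy, Galtier and Garnier [1] noticed that, on a reliable system, nearly all the replicates of a trajectory receive the same incident-free extension. Their IPS+M method computes the contribution of this extension exactly, and uses Labeau's memorization method [4] to make the random extensions avoid it. They proved that this lowers the asymptotic variance as $N\to\infty$. Their experiments, however, showed little or no gain over MC at equal cost, and they suggested looking for better potentials. This raises the question of how much any tuning of the method can achieve.

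The closest results concern methods without memorization. The potentials minimizing the asymptotic variance of the IPS are given in [2], in terms of the unknown conditional failure probabilities. Optimal allocations for weighted ensemble sampling are studied in [5, 6], and [6] gives a variance lower bound that holds for every $N$ and is approached as $N\to\infty$. These results keep the model fixed. The large deviation theory of splitting [7] lets the event become rare, but through a long succession of steps that are not individually rare. Here there are few steps, each of them is rare, and $N$ must be compared with the inverse rates.

We obtain matching upper and lower bounds for finite $N$ and for rates of arbitrary relative sizes. For instance, if the system failure needs $r\ge2$ failures of rate $\varepsilon$, and repairs have rate $\mu\in[\varepsilon,1]$, the answer is the following, up to constant factors.

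| Method | Smallest $\mathbb E[\hat p^2]/p^2$ for given $n,N$ | Smallest cost |
|---|---|---|
| MC | $1+\dfrac1{N\varepsilon^r}$ | $\varepsilon^{-r}$ |
| IPS | $1+\dfrac1{N\varepsilon^r\min(n,N)^{r-1}}$ | $\varepsilon^{-2}$ |
| IPS+M | $1+\dfrac{\mu+1/n}{N(n\varepsilon)^{r-1}}$ | $\varepsilon^{-1+1/r}+\mu^{1/(r-1)}\varepsilon^{-1}$ |

The cost counts the extensions needed for a fixed relative standard deviation. Thus for $r=2$ no tuning of the IPS improves on the order of MC. Memorization always gains at least a factor of order $1/\varepsilon$, but it never gives a bounded cost.

Our potentials imitate balanced failure biasing [9], an importance sampling technique whose combination with forcing is analyzed in [10]. Our upper bound uses the pair decomposition of second moments from [8]. The lower bound estimates the probability that a given group of incidents is ever simulated within one window. The same argument identifies the value on which the estimator concentrates when $N$ is too small. Underestimation of this kind is known for splitting as apparent bias [11], and related sample size thresholds for importance sampling are given in [12, 13].

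Section 2 presents the model, and Section 3 presents the algorithms and two basic inequalities. Section 4 treats the choice of the potentials and Section 5 the choice of $n$ and $N$. Section 6 describes the typical value of the estimators, and Section 7 works out two families of systems.

## 2. A model of a highly reliable system

### 2.1 The model

Let $(Z_t)_{0\le t\le1}$ be a PDMP started from a fixed state, and let $\mathbf Z_t$ be its trajectory up to time $t$. Let $\mathcal E$ be a finite set of types of *incidents*, and let $\theta\in(0,1]^{\mathcal E}$.

In the interior of the state space, an incident of type $e$ occurs at rate $\theta_e\lambda_e(z)$. This is a spontaneous failure or repair. At a boundary state $z$, an incident of type $e$ occurs with probability $\theta_e\nu_e(z)$. This is a failure on demand. With the remaining probability, the process jumps to the state aimed at by the control mechanism. The arrival state of an incident is a function of $z$ and $e$, and trajectories record the types of their incidents.

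The flow, the arrival states, $\lambda$ and $\nu$ do not depend on $\theta$. We assume throughout:

**(A)** There is $A\ge1$ such that $\sum_e\lambda_e\le A$, $\sum_e\nu_e\le\frac12$, and a piece of trajectory with $j$ spontaneous jumps has at most $A(1+j)$ boundary jumps.

We write $\mathbb P_\theta$ for the law of the process, and $\mathbb P_1$ when every $\theta_e$ equals 1. The quantity to estimate is $p=\mathbb E_\theta[h(\mathbf Z_1)]>0$, where $0\le h\le1$ does not depend on $\theta$. The notation $u\lesssim v$ means that $u/v$ is bounded by a constant, and $u\asymp v$ means $u\lesssim v\lesssim u$. These constants may depend on the fixed ingredients of the model and on $h$, but never on $\theta$ or $N$.

### 2.2 Law of the trajectories

Let $\tau_k=k/n$. The $k$-th window is $(\tau_{k-1},\tau_k]$, and $C_k\in\mathbb N^{\mathcal E}$ counts its incidents by type. We write $\theta^c=\prod_e\theta_e^{c_e}$.

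By the formula for the density of a PDMP [1, Section 2.2], the conditional law of the $k$-th window under $\mathbb P_\theta$ has density $\theta^{C_k}R_k$ with respect to its conditional law under $\mathbb P_1$, where

$$R_k=\exp\Big(\int_{\tau_{k-1}}^{\tau_k}\sum_e(1-\theta_e)\lambda_e(Z_t)\,dt\Big)\prod_t\frac{1-\sum_e\theta_e\nu_e(Z_{t^-})}{1-\sum_e\nu_e(Z_{t^-})}.$$

The product runs over the boundary jumps of the window that are not incidents.

Let $J_k$ be the number of boundary jumps of the window at which $\nu\ne0$. Then $1\le R_k\le\bar R_k:=e^{A/n}2^{J_k}$. The number of spontaneous jumps is dominated by a Poisson variable. By (A), there is therefore $\beta\ge1$, independent of $\theta$, such that $\mathbb E_1[\bar R_k\mid\mathbf Z_{\tau_{k-1}}]\le\beta$. When $\nu\equiv0$ we take $\beta=e^{A/n}$. It follows that

$$\mathbb E_\theta[\theta^{-C_k}\mid\mathbf Z_{\tau_{k-1}}]\le\beta,\qquad\mathbb P_\theta(C_k=c\mid\mathbf Z_{\tau_{k-1}})\le\beta\theta^c.\tag{1}$$

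Put $C=\sum_kC_k$ and $\bar R=\prod_k\bar R_k$. Then $\mathbb E_1[\bar R]\le\beta^n$ and, for $f\ge0$,

$$\mathbb E_1[\theta^Cf]\le\mathbb E_\theta[f]\le\mathbb E_1[\theta^C\bar Rf].\tag{2}$$

### 2.3 The preponderant extension

A trajectory $\xi$ of length $\tau_{k-1}$ has one extension $\mathbf a(\xi)$ with no incident in the $k$-th window. We denote its conditional probability by $1-q_k$.

Let $\alpha_{k,e}$ be the integral of $\lambda_e$ along $\mathbf a(\xi)$ over the window, plus the sum of $\nu_e$ over its boundary jumps in the window. This function of $\xi$ does not depend on $\theta$. The set of available types is $\mathcal A_k=\{e:\alpha_{k,e}>0\}$. Setting $\Lambda(\mathcal A)=\max_{e\in\mathcal A}\theta_e$ and $\Lambda(\emptyset)=0$, we have

$$1-\exp\Big(-\sum_e\theta_e\alpha_{k,e}\Big)\le q_k\le\sum_e\theta_e\alpha_{k,e}\le2A\,\Lambda(\mathcal A_k).\tag{3}$$

## 3. The IPS and IPS+M methods

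### 3.1 The algorithms and their estimators

Let $V_k$ be the kernel extending a trajectory over the $k$-th window, and let $\bar V_k$ be this kernel conditioned on $C_k\ne0$. The propagation of $\xi$ produces the random measure

$$M_\xi=\begin{cases}\delta_Y,\quad Y\sim V_k(\xi,\cdot),&\text{for the IPS},\\ (1-q_k)\delta_{\mathbf a(\xi)}+q_k\delta_Y,\quad Y\sim\bar V_k(\xi,\cdot),&\text{for the IPS+M}.\end{cases}$$

In the second case, no draw is made if $q_k=0$.

Given potentials $G_k>0$, put $U_0=1$ and $U_k=G_1\cdots G_k$. Let $\gamma_0$ be the Dirac mass at the initial state. At step $k$, draw $\xi_1,\dots,\xi_N$ independently from the probability measure proportional to $U_{k-1}\gamma_{k-1}$. Propagate them independently, and set

$$\gamma_k=\frac{\gamma_{k-1}(U_{k-1})}N\sum_{i=1}^N\frac{M_{\xi_i}}{U_{k-1}(\xi_i)},\qquad\hat p=\gamma_n(h).\tag{4}$$

These are the estimators of [1], with the correction by the potentials included in the weights. Since $\mathbb E[\gamma_k\mid\gamma_{k-1}]=\gamma_{k-1}V_k$, the mean of $\gamma_k$ is the law of $\mathbf Z_{\tau_k}$.

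We call *balanced potentials* the functions

$$G_k=\theta^{-C_k}.$$

They reward every incident, repairs included, by the inverse of its order of magnitude. From now on, $G_k$, $U_k$ and $\gamma_k$ refer to this choice.

### 3.2 An upper bound for the balanced potentials

Set $\rho_k=\mathbf 1_{C_k\ne0}\,G_k$ for the IPS, and $\rho_k=\mathbf 1_{C_k\ne0}\,q_kG_k$ for the IPS+M.

**Lemma 1.** *For every $k\le n$ and every function $f\ge0$ of $\mathbf Z_{\tau_k}$,*

$$\mathbb E[\gamma_k(U_k)\gamma_k(f)]\le\beta^k\,\mathbb E_\theta\Big[f\prod_{j\le k}\Big(1+\frac{\rho_j}N\Big)\Big].$$

*Proof.* For fixed $\xi$, (1) gives $\mathbb E[M_\xi(G_k)]\le\beta$. We also have

$$\mathbb E[M_\xi(G_k)M_\xi(f)]\le V_k\big((\beta+\rho_k)f\big)(\xi).\tag{5}$$

For the IPS, this follows from $G_k\le1+\rho_k$. For the IPS+M, the left side equals

$$(1-q_k)f(\mathbf a(\xi))\,\mathbb E[M_\xi(G_k)]+q_k\,\mathbb E\big[f(Y)(1-q_k+\rho_k(Y))\big],$$

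and (5) follows from $V_k=(1-q_k)\delta_{\mathbf a}+q_k\bar V_k$.

Now expand $\gamma_k(U_k)\gamma_k(f)$ with (4). We use independence for the $N(N-1)$ pairs of distinct indices, and (5) for the $N$ other pairs. This gives

$$\mathbb E[\gamma_k(U_k)\gamma_k(f)\mid\gamma_{k-1}]\le\gamma_{k-1}(U_{k-1})\;\gamma_{k-1}V_k\Big(\Big(\beta+\frac{\rho_k}N\Big)f\Big).$$

Since $\beta\ge1$, the result follows by induction on $k$. ∎

### 3.3 A lower bound for every selection rule

We call *scheme* any procedure that makes at most $nN$ successive draws of the following kind. Using the previous draws and auxiliary randomness, it chooses a window $k$ and a trajectory $\xi$ of length $\tau_{k-1}$. It then draws from $V_k(\xi,\cdot)$. In the IPS+M case, it may draw from $\bar V_k(\xi,\cdot)$ instead.

Its estimator is $\gamma(h)$, where $\gamma$ is a random nonnegative measure with two properties:

- $\mathbb E[\gamma(f)]=\mathbb E_\theta[f]$ whenever $0\le f\le h$.
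- For $\gamma$-almost every trajectory, and every $k$ with $C_k\ne0$, the restriction of the trajectory to $[0,\tau_k]$ is one of the draws.

This covers (4) with any potentials, including potentials that depend on $h$, $\theta$ and $N$. It also covers residual, stratified and adaptive resampling, and populations of variable size.

**Lemma 2.** *Let $T_1,\dots,T_m$ be disjoint sets of trajectories, each trajectory having some length $\tau_k$ and an incident in its last window. Suppose that every allowed draw falls in $T_i$ with probability at most $u_i$. Let $S$ be a set of complete trajectories, each of which has a restriction in every $T_i$. Then every scheme satisfies*

$$\mathbb P(\gamma(S)>0)\le\prod_{i=1}^m(nNu_i),\qquad\mathbb E[\gamma(h)^2]\ge\frac{\mathbb E_\theta[h\mathbf 1_S]^2}{\prod_{i=1}^m(nNu_i)}.$$

*Proof.* If $\gamma(S)>0$, there are distinct indices $t_1,\dots,t_m\le nN$ such that draw number $t_i$ lies in $T_i$. For fixed indices, conditioning in chronological order bounds the probability of this event by $\prod_iu_i$. A union bound gives the first inequality. The second follows from the Cauchy–Schwarz inequality

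$$\mathbb E[\gamma(h\mathbf 1_S)]^2\le\mathbb E[\gamma(h)^2]\,\mathbb P(\gamma(S)>0).\qquad∎$$

## 4. Optimal choice of the potential functions

In this section $n$ is fixed, and the constants may depend on it.

The *pattern* of a trajectory is $\Pi=(C_k,\mathcal A_k)_{k\le n}$. A value $\pi=(c_k,\mathcal A_k)_{k\le n}$ is *relevant* if $\mathbb E_1[h\mathbf 1_{\Pi=\pi}]>0$. For a relevant $\pi$, put $c=\sum_kc_k$. The *difficulty* of window $k$ is $d_k=0$ if $c_k=0$, and otherwise

$$d_k=\frac1{\theta^{c_k}}\quad\text{(IPS)},\qquad d_k=\frac{\Lambda(\mathcal A_k)}{\theta^{c_k}}\quad\text{(IPS+M)}.$$

Finally, put

$$v(\pi)=\theta^{2c}\prod_k\max(1,d_k/N).$$

**Theorem 1.** *For each of the two methods, uniformly in $\theta\in(0,1]^{\mathcal E}$ and $N\ge1$,*

$$\mathbb E[\gamma_n(h)^2]\;\asymp\;\inf_{\text{schemes}}\mathbb E[\gamma(h)^2]\;\asymp\;\max_{\pi\text{ relevant}}v(\pi).$$

*In particular, the balanced potentials are optimal up to a constant factor.*

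*Proof.* Write $\pi\preceq\pi'$ if the two patterns have the same sets $\mathcal A_k$ and the same windows without incident, and if $c_k\le c'_k$ coordinatewise for every $k$. A window with $c_k\ne0$ contributes to $v$ the factor $\max(\theta^{2c_k},\theta^{2c_k}d_k/N)$, which is nonincreasing in $c_k$. Hence $\pi\preceq\pi'$ implies $v(\pi')\le v(\pi)$.

By Dickson's lemma [14], every subset of $\mathbb N^d$ has finitely many minimal elements. So there are finitely many minimal relevant patterns, and every relevant pattern lies above one of them. They do not depend on $\theta$ or $N$, and the maximum of $v$ is reached among them.

*Upper bound.* Let $\pi$ be minimal, and let $f=\mathbf 1_{\pi\preceq\Pi}$. Where $f=1$ we have $\theta^{c_k}G_k\ge1$ and, by (3), $\rho_k\le2Ad_k\theta^{c_k}G_k$. In particular $f\le\theta^cU_n$. Lemma 1 and (1) give

$$\mathbb E[\gamma_n(f)^2]\le\theta^c\beta^n\,\mathbb E_\theta\Big[\prod_k\theta^{c_k}G_k\Big(1+\frac{2Ad_k}N\Big)\Big]\le\beta^{2n}(1+2A)^n\,v(\pi).$$

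Almost surely, $\gamma_n(h)$ is at most the sum of these $\gamma_n(f)$ over the minimal patterns. This proves the upper bound.

*Lower bound.* For a relevant $\pi$ and $\eta\in(0,1]$, define

$$S_{\pi,\eta}=\{\Pi=\pi,\ \alpha_{k,e}\ge\eta\text{ for all }k\text{ and all }e\in\mathcal A_k\}.$$

These sets increase to $\{\Pi=\pi\}$ as $\eta\downarrow0$. By (2), there is an $\eta$ independent of $\theta$ such that $\mathbb E_\theta[h\mathbf 1_{S_{\pi,\eta}}]\gtrsim\theta^c$.

For $c_k\ne0$, let $T_k$ be the set of trajectories of length $\tau_k$ with $C_k=c_k$ and $\alpha_{k,e}\ge\eta$ for all $e\in\mathcal A_k$. By (3), a draw can fall in $T_k$ only if its starting trajectory has $q_k\ge\eta\Lambda(\mathcal A_k)/2$. By (1), for either method, it falls in $T_k$ with probability at most

$$u_k=\frac{2\beta}{\eta\,d_k}.\tag{6}$$

Lemma 2, applied to the sets $T_k$ with $d_k>N$, gives $\mathbb E[\gamma(h)^2]\gtrsim v(\pi)$. We conclude by taking the maximum over the finitely many minimal patterns. ∎

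## 5. Optimal choice of the subdivision and of the number of particles

### 5.1 Scenarios and blocks

To optimize over $n$, we need constants that do not depend on $n$. We obtain them under two further assumptions.

**(B1)** There are no failures on demand: $\nu\equiv0$. The types of incidents are the edges of a finite directed graph. Each state has a *configuration*, which is a vertex of this graph. The configuration starts at $s_0$ and changes only at incidents, along the corresponding edge. We have $\lambda_e(z)\ge1/A$ if $e$ leaves the configuration of $z$, and $\lambda_e(z)=0$ otherwise.

**(B2)** There is a set $D\not\ni s_0$ of configurations such that $h=0$ on trajectories that avoid $D$. Call *scenario* a self-avoiding path from $s_0$ that meets $D$ exactly at its end. For each scenario $\sigma$ there is a time interval $I_\sigma$ of positive length with the following property: $h=1$ on every trajectory whose list of incidents is $\sigma$ and whose incidents all occur in $I_\sigma$.

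The last condition holds, for example, when a system that reaches $D$ early and is not repaired always fails. Deterministic control mechanisms remain allowed.

Let $\sigma=(e_1,\dots,e_l)$ be a walk from $s_0$, and put $\theta_\sigma=\prod_i\theta_{e_i}$. A *block* $b$ is a nonempty run of consecutive steps of $\sigma$. We write $|b|$ for its length and $\theta_b$ for the product of its $\theta_e$. We write $\Lambda_b$ for the largest $\theta_e$ among the edges leaving the vertex where $b$ starts. Put

$$\kappa_b=1\quad\text{(IPS)},\qquad\kappa_b=\Lambda_b/n\quad\text{(IPS+M)}.$$

Let $\mathcal B$ be a family of disjoint blocks, possibly empty. A step is *covered* if it belongs to one of them. Define

$$w(\sigma,\mathcal B)=\prod_{i\text{ uncovered}}\theta_{e_i}^2\prod_{b\in\mathcal B}\frac{\kappa_b\theta_b}{Nn^{|b|-1}}=\theta_\sigma^2\prod_{b\in\mathcal B}\frac{\kappa_b}{Nn^{|b|-1}\theta_b}.\tag{7}$$

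Let $W(n,N)$ be the maximum of $w(\sigma,\mathcal B)$ over the scenarios and their families of blocks. Let $\theta_*$ be the maximum of $\theta_\sigma$ over the scenarios.

**Lemma 3.** *For every walk $\sigma$ from $s_0$ that visits $D$, and every family $\mathcal B$, we have $\theta_\sigma\le\theta_*$ and $w(\sigma,\mathcal B)\le W(n,N)$.*

*Proof.* Stop $\sigma$ at its first visit to $D$, then erase its loops one by one. The result is a scenario, which gives the first claim.

At each operation, intersect the blocks with the remaining steps and discard the empty ones. The first expression in (7) is a product of factors $\theta_e$, $\kappa_b$, $1/N$ and $1/n$, all at most 1. Each operation only deletes such factors, with one exception.

The exception occurs when a block starts inside the erased loop and continues beyond it. This block now starts at the base vertex of the loop, and $\kappa_b$ is replaced by some $\kappa'$. The first edge $e$ of the loop leaves that vertex, so $\kappa'\ge\theta_e\kappa_b$. Since a factor $\theta_e$ has been deleted, $w$ does not decrease in this case either. ∎

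### 5.2 The optimal second moment

**Theorem 2.** *Assume (B1) and (B2). Then $p\asymp\theta_*$. For each of the two methods, uniformly in $\theta\in(0,1]^{\mathcal E}$, $n\ge1$ and $N\ge1$,*

$$\mathbb E[\gamma_n(h)^2]\;\asymp\;\inf_{\text{schemes}}\mathbb E[\gamma(h)^2]\;\asymp\;W(n,N).$$

*Proof.* Let $\mathbf 1_\sigma$ be the indicator that the list of incidents is a given walk $\sigma$ of length $l$. On this event, the incident times have a density $\varphi_\sigma$ on $\{0<t_1<\dots<t_l<1\}$, and

$$e^{-A}A^{-l}\theta_\sigma\le\varphi_\sigma\le A^l\theta_\sigma.\tag{8}$$

Together with (B2), this gives $p\gtrsim\theta_*$. Conversely, $h\le\theta_*U_n$ by Lemma 3, so $p\le e^A\theta_*$.

If window $k$ starts in the initial configuration of a block $b$, then (3) and (B1) give

$$\frac{\Lambda_b}{2An}\le q_k\le\frac{A\Lambda_b}n.\tag{9}$$

Given a family $\mathcal B$, we call *groups* its blocks and the uncovered steps, and we denote their number by $g$. Thus $l-g=\sum_b(|b|-1)$.

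*Upper bound.* Let $\sigma$ visit $D$. We have $\mathbf 1_\sigma\le\theta_\sigma U_n$ and $\beta^n=e^A$, so Lemma 1 gives

$$\mathbb E[\gamma_n(\mathbf 1_\sigma)^2]\le e^A\theta_\sigma\,\mathbb E_\theta\Big[\mathbf 1_\sigma\prod_k\Big(1+\frac{\rho_k}N\Big)\Big].$$

Expand the product. Each nonzero term corresponds to a set of windows containing incidents, hence to a family $\mathcal B$ in which each block is the entire content of a window. For such a window, $\rho_k\le A\kappa_b/\theta_b$ by (9).

To bound the volume of the times compatible with $\mathcal B$, choose the first time of each group, and then the other times of each block. This volume is at most

$$\frac1{g!}\prod_{b\in\mathcal B}\frac{n^{1-|b|}}{(|b|-1)!}.$$

For $x>0$ we have $1/j!\le e^xx^{-j}$. There are at most $g$ blocks, so

$$\frac1{g!\prod_b(|b|-1)!}\le x^{-l}\,\frac{(xe^x)^g}{g!}\le x^{-l}\exp(xe^x).$$

There are at most $3^l$ families $\mathcal B$. Using (7), (8) and Lemma 3, we get

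$$\mathbb E[\gamma_n(\mathbf 1_\sigma)^2]\le\exp(A+xe^x)\,(3A^2/x)^l\,W(n,N).$$

There are at most $|\mathcal E|^l$ walks of length $l$. We take $x=12A^2|\mathcal E|^2$ and apply Minkowski's inequality to the sum over the walks that visit $D$. This yields

$$\mathbb E[\gamma_n(h)^2]^{1/2}\lesssim W(n,N)^{1/2}\sum_{l\ge1}2^{-l}.$$

*Lower bound.* Fix a scenario $\sigma$ and a family $\mathcal B$. If $\mathcal B$ is empty, then $\mathbb E[\gamma(h)^2]\ge p^2\gtrsim w(\sigma,\mathcal B)$.

Otherwise, let $T_b$ be the set of trajectories whose last window has exactly the list of incidents $b$. These sets are disjoint, because the edges of a scenario are distinct. A draw from $V_k$ falls in $T_b$ with probability at most $(A/n)^{|b|}\theta_b$, and only if it starts in the initial configuration of $b$. By (9), for either method we can take

$$u_b=2A^{|b|+1}\,n^{-|b|}\,\theta_b/\kappa_b.$$

Let $S$ be the set of trajectories whose list of incidents is $\sigma$, whose incidents all occur in $I_\sigma$, and in which each block of $\mathcal B$ is the entire content of a window.

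There is $n_0$ such that, for $n\ge n_0$, the interval $I_\sigma$ contains at least $\max(l,n|I_\sigma|/2)$ windows. The groups can then be placed, in order, in distinct such windows in $\gtrsim n^g$ ways. Each placement gives a set of times of volume $\gtrsim n^{-l}$. By (8),

$$\mathbb E_\theta[h\mathbf 1_S]\gtrsim\theta_\sigma\prod_{b\in\mathcal B}n^{1-|b|}.\tag{10}$$

Lemma 2 now gives $\mathbb E[\gamma(h)^2]\gtrsim w(\sigma,\mathcal B)$.

For $n<n_0$, inequality (10) still holds for the family $\{\sigma\}$ made of a single block, because $I_\sigma$ meets some window in an interval of length at least $|I_\sigma|/n_0$. This case is enough. Indeed, for nonempty $\mathcal B$, the first product in (7) contains $\theta_\sigma/N$. It also contains $\kappa_\sigma$ if $e_1$ is covered, and $\theta_{e_1}\kappa_b\le\kappa_\sigma$ for some $b$ if it is not. Hence

$$w(\sigma,\mathcal B)\le\kappa_\sigma\theta_\sigma/N\le n_0^{l-1}\,w(\sigma,\{\sigma\}).$$

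There are finitely many pairs $(\sigma,\mathcal B)$, so the proof is complete. ∎

### 5.3 One particle is enough

A run makes $nN$ random extensions. Averaging a number of independent runs proportional to $\mathbb E[\hat p^2]/p^2$ achieves a prescribed relative standard deviation. We therefore define the optimal cost of each method by

$$\mathcal C=\inf_{n,\,N,\,\text{potentials}}nN\,\frac{\mathbb E[\hat p^2]}{p^2}.$$

By Theorem 2, allowing other selection rules would not change its order.

**Corollary 1.** *Assume (B1) and (B2). For a scenario $\sigma$ and a nonempty family $\mathcal B$, put*

$$X(\sigma,\mathcal B)=\Big(\frac{\theta_\sigma}{\theta_*}\Big)^2\prod_{b\in\mathcal B}\frac{\Lambda_b}{\theta_b},\qquad m(\mathcal B)=\sum_{b\in\mathcal B}|b|.$$

*Then, uniformly in $\theta$,*

$$\mathcal C_{\rm IPS+M}\asymp n_*:=\max\Big(1,\ \max_{\sigma,\mathcal B}X(\sigma,\mathcal B)^{1/m(\mathcal B)}\Big).$$

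*This order is attained with the balanced potentials, $N=1$ and $n=\lceil n_*\rceil$.*

*Proof.* Since $Nn^{|b|}\le(nN)^{|b|}$, we have $W(nN,1)\le W(n,N)$. We may thus take $N=1$, and then

$$nW(n,1)/\theta_*^2=\max\Big(n,\ \max_{\sigma,\mathcal B}X(\sigma,\mathcal B)\,n^{1-m(\mathcal B)}\Big).$$

For $n\ge n_*$ this equals $n$. For $n<n_*$, the pair defining $n_*$ contributes $n_*(n_*/n)^{m(\mathcal B)-1}\ge n_*$. ∎

With $N=1$, each selection step is a choice between the preponderant extension and one memorized extension. Averaging independent runs of this procedure is as good, in order of magnitude, as any use of a large interacting population.

## 6. The typical value of the estimators

A large second moment can come from runs that are almost never observed. We now describe the runs that are observed. We return to assumption (A) alone, with $n$ fixed.

For a relevant pattern, put $d(\pi)=\max_kd_k$. Consider a sequence of parameters $(\theta,N)$ with $N\to\infty$, along which $d(\pi)/N$ tends either to $0$ or to $\infty$ for each relevant $\pi$. We call $\pi$ *visible* in the first case and *hidden* in the second. An example is $\theta_e=\varepsilon^{m_e}$ with $m_e\in\mathbb N$ and $N=\lceil\varepsilon^{-s}\rceil$, where $s>0$ is not an integer and $\varepsilon\to0$.

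**Theorem 3.** *For each of the two methods, every sequence of schemes satisfies $\gamma(h\mathbf 1_{\Pi\text{ hidden}})/p\to0$ in probability. With the balanced potentials,*

$$\frac{\hat p}p-\frac{\mathbb E_\theta[h\mathbf 1_{\Pi\text{ visible}}]}p\longrightarrow0\quad\text{in probability}.$$

*Proof.* By (2), $\theta^c\lesssim p$ for each relevant pattern. There are finitely many minimal ones, so $\theta^C\lesssim p$ almost surely on $\{h>0\}$, with a uniform constant. Using (2) again, for every set $S$ of trajectories,

$$\mathbb E[\gamma(h\mathbf 1_S)]=\mathbb E_\theta[h\mathbf 1_S]\lesssim p\,\mathbb E_1[\bar R\mathbf 1_S].$$

Since $\bar R$ is integrable, sets of small $\mathbb P_1$-probability contribute uniformly little, relative to $p$. It therefore suffices to treat one pattern $\pi$ at a time. If $\pi$ is hidden, we may also replace $\{\Pi=\pi\}$ by $S_{\pi,\eta}$ with $\eta>0$ fixed.

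If $\pi$ is hidden, apply Lemma 2 and (6) to its most difficult window. We obtain

$$\mathbb P(\gamma(S_{\pi,\eta})>0)\le\frac{2\beta nN}{\eta\,d(\pi)}\to0.$$

If $\pi$ is visible, put $f=h\mathbf 1_{\Pi=\pi}$ and $H_k=\mathbb E_\theta[f\mid\mathbf Z_{\tau_k}]$. Since $f\le\theta^cU_n$, (1) gives $H_k\le\beta^n\theta^cU_k$. The sequence $\gamma_k(H_k)$ is a martingale that starts at $\mathbb E_\theta[f]$ and ends at $\gamma_n(f)$. By (4) and (5), the conditional variance of its $k$-th increment is at most

$$\frac{\gamma_{k-1}(U_{k-1})^2}N\,\mathbb E\Big[\frac{M_{\xi_1}(H_k)^2}{U_{k-1}(\xi_1)^2}\,\Big|\,\gamma_{k-1}\Big]\le\frac{\beta^n\theta^c}N\,\gamma_{k-1}(U_{k-1})\;\gamma_{k-1}V_k\big((\beta+\rho_k)H_k\big).$$

Lemma 1 then yields

$$\operatorname{Var}\gamma_n(f)\le\beta^{2n}\theta^c\sum_{k=1}^n\mathbb E_\theta\Big[f\,\frac{\beta+\rho_k}N\prod_{j<k}\Big(1+\frac{\rho_j}N\Big)\Big].$$

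Where $f>0$, every $\rho_j$ is at most $2A\,d(\pi)=o(N)$. Moreover $\theta^c\lesssim p$ and $\mathbb E_\theta[f]\le p$. The variance is therefore $o(p^2)$. ∎

Suppose that the hidden patterns carry a proportion of $p$ bounded away from zero. Any fixed number of independent runs with the balanced potentials will then agree with one another up to $o(p)$, while all of them underestimate $p$. Their empirical variance gives no warning of the error.

## 7. Illustrations

### 7.1 A repairable system with redundancy of order $r$

Assume (B1) and (B2). Each edge is either a failure, with $\theta_e=\varepsilon$, or a repair, with $\theta_e=\mu$, where $\varepsilon\le\mu\le1$. No repair leaves $s_0$, and some repair leaves every other vertex. Every scenario contains at least $r\ge2$ failures, and some scenario $\sigma_*$ consists of $r$ failures only. Thus $p\asymp\varepsilon^r$.

The dam of [1] has this structure with $r=2$, the configuration being the number of stuck valves. For a system without repairs, the proof below applies with $\mu=\varepsilon$.

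**Corollary 2.** *The orders in the table of Section 1 hold uniformly in $\varepsilon$, $\mu$, $n$ and $N$.*

*Proof.* For MC, we have $\mathbb E_\theta[h^2]\asymp\varepsilon^r$ and the claim is immediate. For the other two methods we compute $W$.

For the IPS+M, an uncovered step contributes $\theta_e^2$ to (7), a covered step contributes $\theta_e/n$, and each block contributes a further factor $\Lambda_b/N$. Put $x=1/(n\varepsilon)$, so that a failure contributes $\varepsilon^2$ or $\varepsilon^2x$. We bound $w$ by keeping only the first $r$ failures, which include $e_1$, and the factor of the first block.

If $x\le1$ or $\mathcal B$ is empty, then $w\le\varepsilon^{2r}$. Otherwise $w/\varepsilon^{2r}$ is at most $x^r\varepsilon/N$ if $e_1$ is covered, and at most $x^{r-1}\mu/N$ if it is not. These two values are attained on $\sigma_*$, by the single blocks $(e_1,\dots,e_r)$ and $(e_2,\dots,e_r)$ respectively. Therefore

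$$\frac W{\varepsilon^{2r}}\asymp1+\frac{\mu+1/n}{N(n\varepsilon)^{r-1}}.$$

By Corollary 1 we may take $N=1$. The cost is then of order

$$n+n(n_1/n)^{r-1}+n(n_2/n)^r,\qquad n_1=\mu^{1/(r-1)}\varepsilon^{-1},\quad n_2=\varepsilon^{-1+1/r}.$$

Since $r\ge2$, its minimum over $n$ is of order $\max(n_1,n_2)$.

For the IPS, put $y=1/(\varepsilon\min(n,N))$. Within a block, we may assign the factor $1/N$ to any one step and a factor $1/n$ to each of the others. If none of the first $r$ failures is covered, then $w\le\varepsilon^{2r}$. Otherwise one of them contributes $\varepsilon/N$, and each of the others contributes at most $\varepsilon^2\max(1,y)$. Since $y\le1$ implies $N\varepsilon\ge1$, we get

$$\frac W{\varepsilon^{2r}}\le\max\Big(1,\frac{y^{r-1}}{N\varepsilon}\Big).$$

The second value is attained on $\sigma_*$, by one block of length $r$ if $n\le N$ and by $r$ blocks of length one if $N\le n$.

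With $m=\min(n,N)$, the cost is at least of order $m^2+m^{2-r}\varepsilon^{-r}$. The first term is at least $\varepsilon^{-2}$ when $m\ge1/\varepsilon$, and the second is when $m\le1/\varepsilon$. The choice $n=N=\lceil1/\varepsilon\rceil$ attains this order. ∎

The term in $\mu$ has a simple origin. Memorization forces an incident but does not choose its type. Once a component is down, a fast repair absorbs most of the forced draws.

### 7.2 Three components in parallel

Consider three independent components that fail at rate $\varepsilon$ and are not repaired. The system fails if all three are down at time 1. Given this event, the failure times are asymptotically independent and uniform as $\varepsilon\to0$.

If the fullest window of a pattern contains $m$ failures, then $d(\pi)=\varepsilon^{-m}$ for the IPS and $d(\pi)=\varepsilon^{1-m}$ for the IPS+M. With $n=5$, the limiting conditional probability of $m=1$ is $60/125$, and that of $m\le2$ is $120/125$. For $N=\lceil\varepsilon^{-s}\rceil$ and the balanced potentials, Theorem 3 gives the following limits in probability of $\hat p/p$.

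| | $0<s<1$ | $1<s<2$ | $2<s<3$ | $s>3$ |
|---|---|---|---|---|
| IPS | 0 | 0.48 | 0.96 | 1 |
| IPS+M | 0.48 | 0.96 | 1 | 1 |

Both estimators are unbiased in every column. Memorization divides each threshold on $N$ by $1/\varepsilon$.

## 8. Conclusion

We have determined, up to constants, the best performance of the IPS and IPS+M methods on highly reliable PDMPs. It is reached by potentials that use only the orders of magnitude of the rates. For the systems of Section 5, the IPS+M reaches its best cost with a fine subdivision and one particle. For those of Section 7.1, memorization improves the exponent of the cost by at least one. A polynomial cost nevertheless remains, because the method stops at every point of a subdivision that must be fine enough to separate the incidents. Importance sampling with forcing [10] is not subject to this constraint.

The constants depend on the system and have not been optimized, so potentials adapted to $h$ may still bring large constant gains. Failures on demand at boundaries are covered by Theorems 1 and 3 for each fixed $n$. The optimal dependence on $n$ in their presence is not settled here.
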